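\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=2cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ls}{\mathcal{L}^2}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{An elementary proof of bootstrap consistency for the\\ independence test in functional linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the functional linear model with scalar response, the absence of a linear effect can be tested through the norm of the empirical cross-covariance. Gonz\'alez-Manteiga, Gonz\'alez-Rodr\'iguez, Mart\'inez-Calvo, and Garc\'ia-Portugu\'es~(2012) calibrated this test by a naive and a wild bootstrap, and derived their almost sure consistency from deep results on empirical processes and probability in Banach spaces. This note gives a short proof from the strong law and the central limit theorem for i.i.d.\ real random variables. After the data are rounded to finitely many values, a wild bootstrap sum splits into finitely many i.i.d.\ sums. The naive bootstrap is in turn a wild bootstrap with Poisson multipliers, up to a mean squared error of order $n^{-1/2}$. The argument needs weaker assumptions than the original one, and it corrects the limit stated for the wild bootstrap under the alternative.
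\end{abstract}

\section{Introduction}

A first question in functional regression is whether the covariate has any effect on the response. Let $(\Hs,\langle\cdot,\cdot\rangle)$ be a real separable Hilbert space with norm $\|\cdot\|$. In the \emph{functional linear model with scalar response}, a random element $X$ of $\Hs$ and a real random variable $Y$ are linked by
\begin{equation}
Y=\langle\Theta,X\rangle+b+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad E(\varepsilon^2|X)=\sigma^2<\infty, \label{eq.model}
\end{equation}
with $\Theta\in\Hs$ and $b\in\R$. Cardot, Ferraty, Mas, and Sarda~(2003) built asymptotic tests of no effect from the empirical cross-covariance of $X$ and $Y$. Gonz\'alez-Manteiga, Gonz\'alez-Rodr\'iguez, Mart\'inez-Calvo, and Garc\'ia-Portugu\'es~(2012), hereafter GGMG, calibrated the norm of this cross-covariance by resampling. Their main result (Theorems~3 and~4 there) is that, for almost every sample sequence, the ``naive'' and the ``wild'' bootstrap statistics converge in law in $\Hs$ to a Gaussian element. The purpose of this note is to prove that result by elementary means.

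Three routes to results of this kind are available. The first, taken by GGMG, embeds $\Hs$ in a space of bounded functions to apply the bootstrap theorem of Gin\'e and Zinn~(1990), and invokes the almost sure multiplier theorem of Ledoux, Talagrand, and Zinn for the wild bootstrap (see Ledoux and Talagrand~(1988)). Gonz\'alez-Rodr\'iguez and Colubi~(2017) cover many further resampling schemes in this spirit. The second route uses a Central Limit Theorem (CLT) for triangular arrays in $\Hs$, such as that of Kundu, Majumdar, and Mukherjee~(2000). One then has to verify, almost surely, the convergence of covariances, the convergence of traces, and a Lindeberg condition. Ferger~(2026) gives a recent detailed proof of this type for the naive bootstrap of a mean. The third route, due to Bickel and Freedman~(1981), combines the CLT in $\Hs$ with the almost sure convergence of the empirical measure in the Mallows metric. It compares sums of i.i.d.\ terms, so it does not apply as it stands to the wild bootstrap. For extensions, see Dehling, Sharipov, and Wendler~(2015) on dependent data, and Miyazaki and Uematsu~(2025) on multiplier theorems that are uniform in the underlying law.

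The proof below treats both bootstraps with a single application of the CLT for i.i.d.\ real variables. Its two devices are classical. Approximation by finitely valued elements is the usual way to obtain the ordinary CLT in spaces of type~2 (see Hoffmann-J{\o}rgensen and Pisier~(1976)), and Chin~(2021) sorts summands into finitely many groups, as is done here, to deduce the real CLT from the de Moivre--Laplace theorem. Poisson sample sizes go back to Kac~(1949), and they were applied to the bootstrap by Klaassen and Wellner~(1992); see also van der Vaart and Wellner~(1996, Section~3.6). The contribution of this note is to observe that in a Hilbert space these two devices give the whole almost sure theorem, because Pythagoras' identity computes the error of each of them along a fixed sample sequence.

Section~2 sets out the background and the test, and contains the proof, whose core is Lemmas~\ref{le.mult} and~\ref{le.pois}. It also explains why Theorem~4 of GGMG needs a correction under the alternative. Section~3 shows that the level and the consistency of the tests are unaffected, and Section~4 closes with some comments.

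\section{Asymptotic theory and bootstrap}

Let $\{(X_i,Y_i)\}_{i\ge1}$ be i.i.d.\ copies of $(X,Y)$, let $\mu_X$ and $\mu_Y$ be the means, and put $U=(X-\mu_X)(Y-\mu_Y)$. The only assumption made from now on is
\begin{equation}
E(\|X\|^2)<\infty,\qquad E(Y^2)<\infty,\qquad E(\|U\|^2)<\infty. \label{eq.mom}
\end{equation}
Section~2.2 checks that it follows from the hypotheses of GGMG. Every statistic considered is invariant under translations of $X$ and $Y$, so there is no loss of generality in taking $\mu_X=0$ and $\mu_Y=0$. Thus $U=XY$.

\subsection{Some background}

Convergence in law is denoted by $\Rightarrow$. The Strong Law of Large Numbers (SLLN) and the CLT for i.i.d.\ real variables are taken as known. So are the basic facts on laws in $\Hs$: they are determined by the projections $\langle\cdot,h\rangle$, their convergence can be tested on bounded Lipschitz functions, and Slutsky's Theorem and the Continuous Mapping Theorem hold.

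For independent centered square integrable elements $A_1,\ldots,A_r$ of $\Hs$, expanding the square gives Pythagoras' identity,
\begin{equation}
E\Big(\Big\|\sum_{i=1}^r A_i\Big\|^2\Big)=\sum_{i=1}^r E(\|A_i\|^2). \label{eq.pyth}
\end{equation}
Moreover, in order to prove $S_n\Rightarrow S$ it suffices to find $S_n^m$, $S^m$ and numbers $\delta_m\to0$ such that, for each $m$,
\begin{equation}
S_n^m\Rightarrow S^m\ \ (n\to\infty),\qquad \limsup_{n}E(\|S_n-S_n^m\|)\le\delta_m,\qquad E(\|S-S^m\|)\le\delta_m. \label{eq.approx}
\end{equation}
Indeed, the triangle inequality then gives $\limsup_n|E(f(S_n))-E(f(S))|\le2\delta_m$ for every bounded $1$-Lipschitz $f$.

Let $\Ls$ be the space of $\Hs$-valued Borel functions $\xi$ of $(X,Y)$ with $E(\|\xi\|^2)<\infty$. The value of $\xi$ at $(X_i,Y_i)$ is written $\xi_i$, its sample mean $\overline{\xi}$, and its covariance operator $\Gamma_\xi$. Lists $v=(v_1,\ldots,v_n)\in\Hs^n$ are measured with the norm
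\[\|v\|_n=\Big(\frac1n\sum_{i=1}^n\|v_i\|^2\Big)^{1/2},\]
inside which $\xi$ stands for the list $(\xi_1,\ldots,\xi_n)$.

\paragraph{Rounding.} Take a dense sequence $h_1=0,h_2,\ldots$ in $\Hs$, and let $q_m(h)$ be the point nearest to $h$ among $h_1,\ldots,h_m$ (the first one in case of ties). The error $\|h-q_m(h)\|$ is at most $\|h\|$ and tends to $0$. Hence, for $\xi\in\Ls$, dominated convergence gives
\[\delta_m:=\big(E(\|\xi-q_m(\xi)\|^2)\big)^{1/2}\to0.\]
By countably many applications of the real SLLN, the following holds a.s.-$P$ as $n\to\infty$, for every $m$ and each of the finitely many values $a$ of $q_m$:
\begin{equation}
\frac1n\,\#\{i\le n: q_m(\xi_i)=a\}\to P(q_m(\xi)=a),\qquad \|\xi-q_m(\xi)\|_n\to\delta_m. \label{eq.typical}
\end{equation}
Along a sequence satisfying \eqref{eq.typical}, $\|\xi\|_n$ is bounded (take $m=1$). Also $\limsup_n\|\overline\xi-E(\xi)\|\le2\delta_m$ for all $m$, so that $\overline\xi\to E(\xi)$.

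\paragraph{Gaussian limits.} The usual isonormal series puts all the limits on one probability space. Let $\{\varphi_k\}$ be an orthonormal basis of the separable space of real square integrable functions of $(X,Y)$, let $\{\gamma_k\}$ be i.i.d.\ $\mathcal N(0,1)$, and set
\[G_\xi=\sum_k\gamma_k\,E(\varphi_k\xi),\qquad \xi\in\Ls.\]
Parseval's identity gives $\sum_k\langle E(\varphi_k\xi),h\rangle^2=E(\langle\xi,h\rangle^2)$, and summing over $h$ in an orthonormal basis of $\Hs$ gives $\sum_k\|E(\varphi_k\xi)\|^2=E(\|\xi\|^2)$. By \eqref{eq.pyth} the series converges in mean square. Since it is linear in $\xi$,
\begin{equation}
\langle G_\xi,h\rangle\sim\mathcal N\big(0,E(\langle\xi,h\rangle^2)\big),\qquad E(\|G_\xi-G_\eta\|^2)=E(\|\xi-\eta\|^2). \label{eq.gauss}
\end{equation}
In particular, $Z_\xi:=G_{\xi-E(\xi)}$ is centered Gaussian with covariance operator $\Gamma_\xi$, in agreement with the notation of GGMG.

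\subsection{Linear independence test}

Let $T=E(U)$ be the cross-covariance. The hypotheses to be tested are
\[H_0: T=0\qquad\text{versus}\qquad H_1: T\neq0.\]
GGMG assume model \eqref{eq.model} and $E(\|X\|^4)<\infty$. In that case $U=X\langle\Theta,X\rangle+X\varepsilon$, and conditioning on $X$ yields
\[\sigma_Y^2:=E(Y^2)=\sigma^2+E(\langle\Theta,X\rangle^2),\qquad E(\|U\|^2)\le\|\Theta\|^2E(\|X\|^4)+\sigma^2E(\|X\|^2),\]
so \eqref{eq.mom} holds. Furthermore $T=\Gamma_X(\Theta)$, so $H_0$ says that the identifiable part of $\Theta$, the one orthogonal to the kernel of $\Gamma_X$, vanishes. Under $H_0$ one then has $\langle\Theta,X\rangle=0$ a.s.\ and $\Gamma_U=\sigma^2\Gamma_X$.

\subsection{Testing procedure and asymptotic theory}

The test rejects for large values of $\|T_n\|$, or of $\|T_n\|/\sigma_n$, where
\[\widehat U_i=(X_i-\overline X)(Y_i-\overline Y),\qquad T_n=\frac1n\sum_{i=1}^n\widehat U_i=\overline U-\overline X\,\overline Y,\qquad \sigma_n^2=\frac1n\sum_{i=1}^n(Y_i-\overline Y)^2.\]
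The dependence of $\widehat U_i$ on $n$ is left implicit. The next result identifies the law that the bootstrap has to reproduce. It is included for completeness, and it is not used in Section~2.4.

\begin{thm}\label{th.clt}
Under \eqref{eq.mom}, $T_n\to T$ a.s.-$P$ and $\sqrt n(T_n-T)\Rightarrow Z_U$.
\end{thm}
\begin{proof}
The first claim follows from $\overline U\to T$, $\overline X\to0$ and $\overline Y\to0$. By \eqref{eq.pyth} and the Cauchy--Schwarz inequality, $E(\|\sqrt n\,\overline X\,\overline Y\|)=O(n^{-1/2})$, so it remains to consider $S_n=\sqrt n(\overline U-T)$. The element $V=q_m(U)$ lies in a finite-dimensional space, where the real CLT and the Cram\'er--Wold device give $S_n^m:=\sqrt n(\overline V-E(V))\Rightarrow Z_V$. Centering does not increase second moments, so \eqref{eq.pyth} and \eqref{eq.gauss} bound both $E(\|S_n-S_n^m\|^2)$ and $E(\|Z_U-Z_V\|^2)$ by $E(\|U-V\|^2)=\delta_m^2$. Thus \eqref{eq.approx} holds.
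\end{proof}

\subsection{Bootstrap procedures}

Here the sample sequence is fixed, and $P^*$, $E^*$ and $\Rightarrow$ refer to the resampling alone. Let $I_1,I_2,\ldots$ be i.i.d.\ uniform on $\{1,\ldots,n\}$ and put $(X_k^*,Y_k^*)=(X_{I_k},Y_{I_k})$. The naive bootstrap statistics are
\[T_n^{N*}=\frac1n\sum_{k=1}^n(X_k^*-\overline{X^*})(Y_k^*-\overline{Y^*})-T_n,\qquad \sigma_n^{*2}=\frac1n\sum_{k=1}^n(Y_k^*-\overline{Y^*})^2.\]
Given i.i.d.\ real multipliers $\varepsilon_1^*,\varepsilon_2^*,\ldots$ with mean $0$ and variance $1$, independent of the data, the wild bootstrap statistic and its centered version are
\[T_n^{W*}=\frac1n\sum_{i=1}^n\widehat U_i\,\varepsilon_i^*,\qquad T_n^{C*}=\frac1n\sum_{i=1}^n(\widehat U_i-T_n)\,\varepsilon_i^*.\]

The first lemma is the only step in which a CLT is applied.

\begin{lem}\label{le.mult}
Let $\xi\in\Ls$ and fix a sample sequence satisfying \eqref{eq.typical}. For each $n$ let $v=(v_1,\ldots,v_n)$ be a non-random list, which may change with $n$, and assume that $\|v-\xi\|_n\to0$. If $W_1,W_2,\ldots$ are i.i.d.\ real variables with mean $0$ and variance $1$, then
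\[S_n:=\frac1{\sqrt n}\sum_{i=1}^nW_iv_i\Rightarrow G_\xi.\]
\end{lem}
\begin{proof}
Fix $m$, replace $v_i$ by $q_m(\xi_i)$, and collect equal values:
\[S_n^m:=\frac1{\sqrt n}\sum_{i=1}^nW_i\,q_m(\xi_i)=\sum_a\Bigg(\frac1{\sqrt n}\sum_{i\le n:\ q_m(\xi_i)=a}W_i\Bigg)a.\]
The finitely many coefficients in parentheses are independent, because they involve disjoint sets of multipliers. The coefficient of $a$ has $n_a$ terms, where $n_a/n\to p_a:=P(q_m(\xi)=a)$. It converges in law to $\mathcal N(0,p_a)$, by the real CLT if $p_a>0$, and because its variance $n_a/n$ tends to $0$ otherwise. Therefore $S_n^m\Rightarrow\sum_a\sqrt{p_a}\,\gamma_a\,a$ with i.i.d.\ standard normal $\gamma_a$. By \eqref{eq.gauss}, this limit has the same one-dimensional projections in law as $G_{q_m(\xi)}$, hence the same law. Finally, by \eqref{eq.pyth}, \eqref{eq.typical} and \eqref{eq.gauss},
\[E^*(\|S_n-S_n^m\|^2)=\|v-q_m(\xi)\|_n^2\to\delta_m^2,\qquad E(\|G_\xi-G_{q_m(\xi)}\|^2)=\delta_m^2.\]
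Thus \eqref{eq.approx} holds.
\end{proof}

The second lemma turns sampling with replacement into a sum with i.i.d.\ multipliers.

\begin{lem}\label{le.pois}
Let $v\in\Hs^n$ satisfy $\sum_iv_i=0$. There are i.i.d.\ Poisson variables $M_1,\ldots,M_n$ with mean~$1$, defined jointly with the $I_k$, such that
\[E^*\Bigg(\bigg\|\frac1{\sqrt n}\sum_{k=1}^nv_{I_k}-\frac1{\sqrt n}\sum_{i=1}^n(M_i-1)v_i\bigg\|^2\Bigg)\le\frac{\|v\|_n^2}{\sqrt n}.\]
\end{lem}
\begin{proof}
Let $N$ be Poisson with mean $n$, independent of the $I_k$, and put $M_i=\#\{k\le N:I_k=i\}$. For non-negative integers $r_1,\ldots,r_n$ with sum $s$,
\[P^*(M_1=r_1,\ldots,M_n=r_n)=\frac{e^{-n}n^s}{s!}\cdot\frac{s!}{r_1!\cdots r_n!\,n^s}=\prod_{i=1}^n\frac{e^{-1}}{r_i!},\]
so the $M_i$ have the required law. Since the $v_i$ add up to zero, $\sum_i(M_i-1)v_i=\sum_{k\le N}v_{I_k}$. Given $N$, this differs from $\sum_{k\le n}v_{I_k}$ by $|N-n|$ independent centered terms, each with second moment $\|v\|_n^2$. By \eqref{eq.pyth}, the expectation in the statement equals $\|v\|_n^2\,E^*(|N-n|)/n$. As $N$ has variance $n$, $E^*(|N-n|)\le\sqrt n$.
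\end{proof}

For the rest of the section, fix a sample sequence along which \eqref{eq.typical} holds for $\xi=X$, $U$ and $U-T$, and along which the sample means of $Y$ and of $(Y^2-c)_+$, $c=0,1,2,\ldots$, converge to their expectations. Almost every sequence has these properties. Then $\overline X\to0$, $\overline Y\to0$, $T_n\to T$ and $\sigma_n\to\sigma_Y$. From $\widehat U_i-U_i=-\overline X(Y_i-\overline Y)-X_i\overline Y$ one gets $\|\widehat U-U\|_n\le\|\overline X\|\,\sigma_n+\|X\|_n|\overline Y|$, and hence
\begin{equation}
\|\widehat U-U\|_n\to0,\qquad \|(\widehat U-T_n)-(U-T)\|_n\to0. \label{eq.close}
\end{equation}
Both bootstrap theorems now follow. The first one contains Theorem~3 of GGMG.

\begin{thm}\label{th.naive}
Under \eqref{eq.mom}, a.s.-$P$, $\sqrt n\,T_n^{N*}\Rightarrow Z_U$ and $\sigma_n^{*2}\to\sigma_Y^2$ in $P^*$-probability.
\end{thm}
\begin{proof}
The elements $v_i=\widehat U_i-T_n$ add up to zero, $\|v\|_n$ is bounded by \eqref{eq.close}, and
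\[\sqrt n\,T_n^{N*}=\frac1{\sqrt n}\sum_{k=1}^nv_{I_k}-\sqrt n\,(\overline{X^*}-\overline X)(\overline{Y^*}-\overline Y).\]
By \eqref{eq.pyth} and the Cauchy--Schwarz inequality, the last term has expected norm at most $\|X\|_n\sigma_n/\sqrt n\to0$. By Lemma~\ref{le.pois}, the first term may be replaced by $n^{-1/2}\sum_i(M_i-1)v_i$. The multipliers $M_i-1$ are i.i.d.\ with mean $0$, variance $1$ and a law that does not depend on $n$. So \eqref{eq.close} and Lemma~\ref{le.mult} with $\xi=U-T$ give the limit $G_{U-T}=Z_U$.

Next, $\sigma_n^{*2}=\overline{Y^{*2}}-(\overline{Y^*})^2$, and $E^*\big((\overline{Y^*})^2\big)=(\overline Y)^2+\sigma_n^2/n\to0$. Splitting $Y^2=\min(Y^2,c)+(Y^2-c)_+$ and applying \eqref{eq.pyth} to the bounded part gives
\[E^*\big(\big|\overline{Y^{*2}}-\overline{Y^2}\big|\big)\le\frac c{\sqrt n}+2\,\overline{(Y^2-c)_+}.\]
The bound tends to $0$ on letting $n\to\infty$ and then $c\to\infty$. Since $\overline{Y^2}\to\sigma_Y^2$, the second claim follows.
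\end{proof}

\begin{thm}\label{th.wild}
Under \eqref{eq.mom}, a.s.-$P$,
\begin{enumerate}
\item $\sqrt n\,T_n^{W*}\Rightarrow G_U$, which is centered Gaussian with covariance operator $\Gamma_U+\langle T,\cdot\rangle T$. In particular, the limit is $Z_U$ under $H_0$.
\item $\sqrt n\,T_n^{C*}\Rightarrow Z_U$, under both $H_0$ and $H_1$.
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{eq.close}, Lemma~\ref{le.mult} applies with $W_i=\varepsilon_i^*$, first to $v=\widehat U$ and $\xi=U$, and then to $v=\widehat U-T_n$ and $\xi=U-T$. The covariance operator of $G_U$ is read from \eqref{eq.gauss}, since $E(\langle U,h\rangle^2)=\langle\Gamma_U(h),h\rangle+\langle T,h\rangle^2$.
\end{proof}

\begin{rem}
Theorem~4 of GGMG states the limit $Z_U$ for $\sqrt n\,T_n^{W*}$ without assuming $H_0$. By item~1, that statement holds exactly when $T=0$. The discrepancy comes from their Lemma~2, which requires centered summands. For a direct check, take $\Hs=\R$, $X=\pm1$ with equal probabilities, and $Y=X+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$ independent of $X$. Then $U=1+X\varepsilon$ has variance $1$. With standard normal multipliers, however, $\sqrt n\,T_n^{W*}$ is exactly normal with variance $\|\widehat U\|_n^2\to E(U^2)=2$. Item~1 gives the correct limit of the original statistic, and item~2 gives a statistic with the originally stated limit.
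\end{rem}

\section{Bootstrap calibration vs.\ asymptotic theory}

It remains to compare the bootstrap limits with Theorem~\ref{th.clt}. Let $T_n^*$ be any of $T_n^{N*}$, $T_n^{W*}$ and $T_n^{C*}$, and let $\pi_n=P^*(\|T_n^*\|\ge\|T_n\|)$ be the corresponding $p$-value.

\begin{cor}
Assume \eqref{eq.mom}. If $H_0$ holds and $\Gamma_U\ne0$, then $P(\pi_n\le\alpha)\to\alpha$ for all $\alpha\in(0,1)$. If $H_1$ holds, then $\pi_n\to0$ a.s.-$P$. The same is true of the studentized $p$-value $P^*(\|T_n^*\|/\sigma_n^*\ge\|T_n\|/\sigma_n)$, with any convention for null denominators.
\end{cor}
\begin{proof}
In the first case, let $e$ be a unit eigenvector of $\Gamma_U$ with positive eigenvalue. Then $\|Z_U\|^2$ is the sum of the atomless variable $\langle Z_U,e\rangle^2$ and an independent variable, so the distribution function $F$ of $\|Z_U\|$ is continuous. Distribution functions that converge to a continuous one do so uniformly. Hence Theorems~\ref{th.naive} and~\ref{th.wild} give $\pi_n=1-F(\sqrt n\|T_n\|)+o(1)$ a.s.-$P$, and by Theorem~\ref{th.clt} this converges in law to the uniform variable $1-F(\|Z_U\|)$.

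Under $H_1$, a.s.-$P$, $\sqrt n\|T_n\|\to\infty$ while $\sqrt n\|T_n^*\|$ converges in law, so $\pi_n\to0$.

In both cases $U$ is not a.s.\ zero, so $\sigma_Y>0$. Since $\sigma_n$ and $\sigma_n^*$ both tend to $\sigma_Y$, Slutsky's Theorem carries the argument over to the studentized statistics.
\end{proof}

\section{Final comments}

The saving with respect to the earlier proofs comes from rounding the data instead of projecting them. After a projection onto finitely many coordinates, the bootstrap sum is still a general triangular array, and the Lindeberg--Feller theorem is still required. After rounding, only i.i.d.\ real sums remain, and the single quantity $\delta_m$ does the work of both the Lindeberg condition and the trace condition. Lemma~\ref{le.pois} then removes the need for a second limit theorem for the naive bootstrap. Theorems~\ref{th.naive} and~\ref{th.wild} thus use no empirical process theory, no tightness criterion in $\Hs$, no theory of the Mallows metric, and not even the ordinary CLT in $\Hs$.

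The proof also shows which hypotheses of GGMG matter. The linear model, the homoscedasticity and the fourth moment of $X$ are needed only to ensure \eqref{eq.mom} and to express the limits in terms of $\Theta$ and $\sigma^2$. The condition $\int_0^\infty P^*(|\varepsilon_1^*|>t)^{1/2}\,dt<\infty$ on the multipliers, inherited from the Banach space theory, can be replaced by finite variance.

\section*{References}
\begingroup
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bickel, P.~J. and Freedman, D.~A. (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.}, 9, 1196--1217.
\item Cardot, H., Ferraty, F., Mas, A., and Sarda, P. (2003). Testing hypotheses in the functional linear model. \emph{Scand. J. Statist.}, 30, 241--255.
\item Chin, C.~W. (2021). Deriving the central limit theorem from the de Moivre--Laplace theorem. arXiv:2109.09258.
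\item Dehling, H., Sharipov, O.~Sh., and Wendler, M. (2015). Bootstrap for dependent Hilbert space-valued random variables with application to von Mises statistics. \emph{J. Multivariate Anal.}, 133, 200--215.
\item Ferger, D. (2026). Tests for the mean of high-dimensional data. arXiv:2605.16033.
\item Gin\'e, E. and Zinn, J. (1990). Bootstrapping general empirical measures. \emph{Ann. Probab.}, 18, 851--869.
\item Gonz\'alez-Manteiga, W., Gonz\'alez-Rodr\'iguez, G., Mart\'inez-Calvo, A., and Garc\'ia-Portugu\'es, E. (2012). Bootstrap independence test for functional linear models. arXiv preprint, October 2012.
\item Gonz\'alez-Rodr\'iguez, G. and Colubi, A. (2017). On the consistency of bootstrap methods in separable Hilbert spaces. \emph{Econom. Stat.}, 1, 118--127.
\item Hoffmann-J{\o}rgensen, J. and Pisier, G. (1976). The law of large numbers and the central limit theorem in Banach spaces. \emph{Ann. Probab.}, 4, 587--599.
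\item Kac, M. (1949). On deviations between theoretical and empirical distributions. \emph{Proc. Natl. Acad. Sci. USA}, 35, 252--257.
\item Klaassen, C.~A.~J. and Wellner, J.~A. (1992). Kac empirical processes and the bootstrap. In \emph{Probability in Banach Spaces, 8}, 411--429. Birkh\"auser, Boston.
\item Kundu, S., Majumdar, S., and Mukherjee, K. (2000). Central limit theorems revisited. \emph{Statist. Probab. Lett.}, 47, 265--275.
\item Ledoux, M. and Talagrand, M. (1988). Un crit\`ere sur les petites boules dans le th\'eor\`eme limite central. \emph{Probab. Theory Related Fields}, 77, 29--47.
\item Miyazaki, R. and Uematsu, Y. (2025). Testing conditional independence via the spectral generalized covariance measure: beyond Euclidean data. arXiv:2511.15453.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\end{list}
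\endgroup

\end{document}
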